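# Max-min fair modular flows on fixed paths: constant capacity noise suffices in networks of bounded degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nilsson and Pióro showed that max-min fair distribution of modular (integral) flows on fixed paths is $\mathcal{NP}$-hard. In this paper it is shown that, in networks of bounded degree, this hardness is removed by an amount of noise that does not depend on the size of the network. Suppose that every path has at most $\Delta$ links and every link carries at most $\Delta$ demands. Add to each link capacity an independent uniform integer from $\{0,\dots,N-1\}$. We give an exact algorithm that, for fixed $\Delta$, solves the perturbed instance in polynomial time with high probability once $N$ exceeds a fixed polynomial in $\Delta$. For a larger $N$, depending only on $\Delta$ and $\varepsilon$, it uses an expected $O(n^{1+\varepsilon}\log n)$ arithmetic operations, where $n$ is the number of links and demands. If $N$ is below a fixed fraction of $\Delta$, the perturbed problem remains hard unless $\mathcal{NP}=\mathcal{RP}$.

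**Keywords:** Max-min fairness, Network optimization, Modular flows, Smoothed analysis

## 1 Introduction

This paper concerns Max-Min Fair (MMF) allocation of bandwidth when each demand has one fixed path and must receive a whole number of modules. For continuous flows the problem is solved by waterfilling [1]. For modular flows, Nilsson and Pióro [2] proved $\mathcal{NP}$-hardness, and gave a linear programming algorithm that is correct whenever its output is integral. That algorithm solved every random instance they reported, although no capacity exceeded 50 modules. This raises the question studied here: how much randomness in the capacities is needed to make the problem tractable?

Hardness of a related multicast problem was shown by Sarkar and Tassiulas [3], and the single-commodity integral problem was solved by Frank and Murota [4]. Our model is an instance of smoothed analysis [5]. For integer programs with a linear objective and perturbed coefficients, smoothed tractability corresponds to pseudo-polynomial solvability [6, 7]. Those results, like the isolation lemma [8], need a number of random bits per coefficient that grows with the instance. Results for almost all right-hand sides [9] concern bounded subdeterminants and right-hand sides tending to infinity.

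The problem considered here is strongly $\mathcal{NP}$-hard, and the noise will stay bounded while the network grows. A positive fraction of the network may then still contain ties. We show that the ties which remain can be resolved exactly at small cost. To the best of our knowledge, no published result gives this.

Two familiar techniques are borrowed. Bad perturbations are counted by an injection, as in Ta-Shma's proof of the isolation lemma [10]. The algorithm alternates branching and decomposition, as in recursive conditioning [11].

### 1.1 Notation

There are $D$ demands and $E$ edges (links), and $n=D+E$. An edge $e$ has an integral capacity $c_e$ and is identified with the set of demands that use it. The network has *degree at most* $\Delta\ge2$ if each path has between 1 and $\Delta$ edges and each edge has between 1 and $\Delta$ demands. Demands and edges are both called *points*. All walks and distances refer to the bipartite graph that joins each demand to the edges of its path.

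For a vector $x$ and a set $A$ of demands, let $x(A)=\sum_{d\in A}x_d$, and let $h_x^A(j)$ be the number of $d\in A$ with $x_d=j$. We omit $A$ when it contains all demands. The vector with entries $\min(x_d,s)$ is written $x\wedge s$. The two *hybrids* of $x$ and $y$ along $A$ take their entries from one of the vectors on $A$ and from the other elsewhere. Logarithms have base 2.

### 1.2 Problem description

A non-negative integral vector $x$ is *feasible* if $x(e)\le c_e$ for all $e$. The *slack* of $e$ is $c_e-x(e)$, and $e$ is *saturated* if its slack is zero. As in [2], an Optimal Integral Solution (OIS) is a feasible vector that is lexicographically maximal when sorted in non-decreasing order.

The network, the paths and the nominal capacities $c^0_e\in\{1,2,\dots\}$ are arbitrary. The *$N$-perturbed instance* has capacities $c_e=c^0_e+\xi_e$, where the $\xi_e$ are independent and uniform on $\{0,\dots,N-1\}$.

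**Theorem 1.** *There are an absolute constant $\kappa$ and a deterministic algorithm with the following properties. On every instance the algorithm returns the set of all OISs, as an expression built from disjoint unions and Cartesian products. If the degree is at most $\Delta$, $N\ge\Delta^\kappa$ and $0<\delta<1$, then with probability at least $1-\delta$ it solves the $N$-perturbed instance in at most*

$$2^{\Delta^\kappa}\,(n/\delta)^{\Delta^\kappa/\log N}\;n\log n$$

*arithmetic operations. If $N\ge2^{\Delta^\kappa/\varepsilon}$, where $0<\varepsilon\le1/2$, the expected number of operations is $O(2^{\Delta^\kappa}n^{1+\varepsilon}\log n)$.*

Section 3 shows that $N$ must grow at least linearly with $\Delta$ unless $\mathcal{NP}=\mathcal{RP}$. Under that assumption, $\Theta(\log\Delta)$ random bits per edge are therefore necessary and sufficient, in this model, for polynomial time at each fixed large $\Delta$.

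### 1.3 The assumption of perturbed capacities

The algorithm solves the perturbed instance, not the nominal one. It knows neither $c^0$ nor $N$. The following examples show why bounded noise is not easy to exploit.

*Example 1.* Take many disjoint copies of three demands in which each pair shares one edge, with all nominal capacities 1. A copy keeps its nominal capacities with probability $N^{-3}$, and then has three optimal solutions. For fixed $N$ the number of OISs is thus exponential with high probability. The first linear program of [2] counts $3/2$ zero flows in such a copy instead of 2. Two such copies already prevent that algorithm from ending with an integral solution.

*Example 2.* Take the constraints $x_1\le c_1$ and $x_{i-1}+x_i\le c_i$ for $i\ge2$, with $c_i^0=4^iN$. The OIS has $x_1=c_1$ and $x_i=c_i-x_{i-1}$. Changing $c_1$ changes every flow, so the noise does not make the solution local.

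## 2 Some properties of the optimal integral solutions

Two vectors *match below $s$ on $A$* if their counts $h^A(j)$ agree for all $j<s$. We say that $w$ *beats* $x$ at level $j$ if they match below $j$ and $h_w(j)<h_x(j)$. An OIS is then a feasible vector that no feasible vector beats.

For an integer $T\ge0$, let $S_T$ be the set of feasible $x\le T$ that no feasible vector beats at a level below $T$. All members of $S_T$ have the same sorted vector. If they have no entry equal to $T$, they are exactly the OISs.

**Property 1.** *Let $x\in S_T$.*

*(a) If $0\le s\le T$ and a feasible $w$ matches $x$ below $s$, then $w\wedge s\in S_s$.*

*(b) If $x_d<T$, then $d$ has a* bottleneck*: a saturated edge containing $d$ on which all flows are at most $x_d+1$.*

*(c) If $y\in S_T$ and both hybrids of $x$ and $y$ along some set are feasible, then both belong to $S_T$.*

*Proof.* Part (a) follows from the definition. Part (b) is Property 4 of [2]. If it failed, we could raise $x_d$ by one and lower some flows of size at least $x_d+2$ by one, obtaining a feasible vector that beats $x$ at level $x_d$. In (c), the counts of the two hybrids add up to $2h_x$. Neither hybrid beats $x$, so both have counts $h_x$. □

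### 2.1 Regular edges

The analysis uses an integer $H\ge100\Delta^3$, to be chosen in Section 4, and $K=100\Delta^2H$.

Fix $T$ and $x\in S_T$. The *level* of an edge is $\lambda(e)=\lambda_x(e)=\max_{d\in e}x_d$. An edge is *tight* if its slack is at most $K$. A tight edge $e$ is *irregular* if

- $\lambda(e)\ge T-K$, or
- some other tight edge $f$ within distance 4 has $|\lambda(f)-\lambda(e)|\le K$.

All other tight edges are *regular*. The *block* of a regular edge is $g(e)=\{d\in e:x_d\ge\lambda(e)-1\}$.

**Property 2.** *A regular edge $e$ is saturated, and its demands outside $g(e)$ have flow below $\lambda(e)-K$. Every other tight edge meeting $g(e)$ has level above $\lambda(e)+K$, so blocks are disjoint. If $e$ is a bottleneck of $d$, then $d\in g(e)$.*

*Proof.* A bottleneck of a largest demand on $e$ has level $\lambda(e)$ or $\lambda(e)+1$, so it is $e$ by regularity. A bottleneck of $d\in e\setminus g(e)$ has level below $\lambda(e)$, hence below $\lambda(e)-K$. Another tight edge meeting $g(e)$ has level at least $\lambda(e)-1$, hence above $\lambda(e)+K$. The last statement follows from the definitions. □

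We now compare $x$ with a vector $y\in S_U$, where $U\le T$. Levels, tightness and blocks continue to refer to $x$. For a regular edge let

$$b_y(e)=\min\{j:\ h_y^{g(e)}(j)\ne h_x^{g(e)}(j)\}.$$

Either $b_y(e)\le\lambda(e)$, or $b_y(e)=\infty$ and $y$ permutes the entries of $x$ on $g(e)$. The next property says that, away from irregular edges, every difference in a block is caused by a nearby difference at a much lower level.

**Property 3.** *Let $y\in S_U$, let $0\le t\le U\le T$, and let $e$ be tight. Suppose that every tight edge $f$ within distance 8 of $e$ is regular and has $b_y(f)\ge t-H$. Then:*

*(a) $b_y(e)\ge t$;*

*(b) if $\lambda(e)<t$, then $y(g\cap e)=x(g\cap e)$ for every block $g$.*

*Proof.* Let $x'=x\wedge t$ and $y'=y\wedge t$. Both belong to $S_t$.

Let $f$ be a tight edge within distance 8. If $\lambda(f)<t-H$, then $b_y(f)=\infty$. Otherwise both $x'$ and $y'$ lie between $t-H-1$ and $t$ on $g(f)$. In either case $|y'_d-x'_d|\le H+1$ on $g(f)$. Every demand within distance 7 lies in such a block or has $x_d=T$, so all these demands satisfy $y'_d\le x'_d+H+1$.

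Call a tight edge *active* if its level is at most $t+K/2$. Any other edge has slack above $K/2$ under $x'$. Consequently:

(i) an edge within distance 6 that is not active has slack at least $\Delta$ under both $x'$ and $y'$.

On the block of an active edge $f$ we have $\lambda(f)-K/2\le x'\le\lambda(f)$. Since $K/2-2(H+1)\ge\Delta+2$, we also obtain:

(ii) if $f,f'$ are active edges within distance 8 and $\lambda(f')>\lambda(f)+K$, then, in each of $x'$ and $y'$, the entries on $g(f')$ exceed those on $g(f)$ by at least $\Delta+2$.

*Claim. Let $e$ be active, and let $g\ne g(e)$ be a block meeting $e$. If $w\in\{x',y'\}$ has a larger sum on $g\cap e$ than the other vector, then $w=t$ on $g(e)$.*

The edge of $g$ has level below $\lambda(e)-K<t-H$, so $x'$ and $y'$ are permutations of each other on $g$. Among the active edges $f$ with $x'(g\cap f)\ne y'(g\cap f)$, choose one of least level. Let $v\in\{x',y'\}$ have the larger sum on $g\cap f$. Note that $g(f)\ne g$.

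Suppose that $v_a<t$ for some $a\in g(f)$. Replace $v$ on $g$ by the other vector, and raise $v_a$ by one. The load of $f$ does not increase, and no load increases by more than $\Delta$. By (i), any edge $f'$ that becomes overloaded is active. It either contains $a$ or has $x'(g\cap f')\ne y'(g\cap f')$. By Property 2 in the first case, and by regularity and the choice of $f$ in the second, $\lambda(f')>\lambda(f)+K$. By (ii), truncating at $v_a+1$ removes all overloads. The resulting vector beats $v$ at level $v_a<t$, a contradiction.

Hence $v=t$ on $g(f)$. If $f\ne e$, then (ii) would give entries above $t$ on $g(e)$. So $f=e$ and $v=w$, which proves the claim.

To prove (a), let $w\in\{x',y'\}$, and suppose that $w_d<t$ for some $d\in g(e)$. A bottleneck of $d$ under $w$ is active by (i). If it were not $e$, its level would exceed $\lambda(e)+K$, and (ii) would contradict the bottleneck property. Therefore the entries of $w$ on $g(e)$ differ by at most one, and $w$ saturates $e$ unless they all equal $t$.

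If $b_y(e)<t$, it follows that $x'$ and $y'$ have different sums on $g(e)$. The vector with the smaller sum saturates $e$. So $e$ is active, and this vector has the larger sum on $g\cap e$ for some other block $g$. By the claim it equals $t$ on $g(e)$, which is impossible.

In (b), part (a) gives $b_y(e)=\infty$, so both vectors are below $t$ on $g(e)$. The claim now gives equal sums for all other blocks meeting $e$. Truncation at $t$ changes none of these blocks. □

### 2.2 Exchanging flows between solutions

An *atom* is a block, or a single demand that lies in no block. For $y\in S_T$, a *marking* is a set of edges, called *marks*, that contains

- every regular edge with $b_y(e)<\infty$, and
- every irregular edge within distance 9 of a demand on which $x$ and $y$ differ.

A mark of the first kind has *date* $b_y(e)$. All other marks have date $-1$. Two marks are *adjacent* if their distance is at most 20.

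**Property 4.** *Let $0\le s\le T$, and let $A$ be a connected component of the marks of date below $s$. Let $y^A$ equal $y\wedge s$ on the atoms within distance 9 of $A$, and $x\wedge s$ elsewhere. Then $y^A\in S_s$, and $b_{y^A}(e)\ge s$ for every regular edge $e\notin A$.*

*Proof.* Let $C$ be the union of these atoms. For the first statement it suffices, by Property 1(c), to show that both hybrids of $x\wedge s$ and $y\wedge s$ along $C$ are feasible.

Consider an edge $f$ that meets both $C$ and its complement, and on which $x\ne y$. Its distance from $A$ is between 9 and 12, so no mark of date below $s$ is within distance 8 of $f$. All tight edges within that distance are therefore regular, with $b_y\ge s$. In particular $y\wedge s\le(x\wedge s)+1$ on $f$, and we are done if $f$ has slack at least $\Delta$ under $x\wedge s$.

Otherwise $f$ is regular and $\lambda(f)<s+\Delta$. Apply Property 3 with $t=\min(s+H,T)>\lambda(f)$. By (a), $x\wedge s$ and $y\wedge s$ have equal sums on $g(f)$. The other blocks meeting $f$ lie below $s$ in both vectors, and by (b) each puts the same load on $f$ in both. So neither hybrid overloads $f$.

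Finally, let $e\notin A$ be regular. Either $y^A=x\wedge s$ on $g(e)$, or $e$ is within distance 10 of $A$ and hence has $b_y(e)\ge s$. □

**Property 5.** *Let $y\in S_U$ with $U\le T$, and suppose that $y_d\ge x_d+\Delta^2$. Then within distance 5 of $d$ there is a regular edge with $b_y\le U-H$ or an irregular edge with $\lambda_y>\lambda_x$.*

*Proof.* Suppose not. Call a demand $a$ *raised* if $y_a\ge x_a+2$. A raised demand within distance 4 of $d$ has a bottleneck $f_a$ under $x$, and $\lambda_y(f_a)>\lambda(f_a)$. So $f_a$ is regular and

$$U-H<b_y(f_a)\le\lambda(f_a)<U.$$

Let $e=f_d$. Since $x$ saturates $e$, some $a\in e$ has $y_a\le x_a-\Delta-1$. Let $f$ be a bottleneck of $a$ under $y$. Since $y(f)\ge x(f)$, the edge $f$ contains a raised demand $a'$. We have $x_{a'}\le y_a-1<\lambda(e)-1$, so $f_{a'}\ne e$. These two edges are within distance 4, and their levels differ by less than $H$. This contradicts regularity. □

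### 2.3 Traces

The following objects record the coincidences that make an instance difficult.

A *trace* for $(T,x)$ is a walk with $m\ge0$ distinguished positions, occupied by distinct tight edges called *sites*. Every regular site $e$ must have a *certificate*: a level $U\le T$ and a vector $y\in S_U$ with

$$b_y(e)\le U-H,\qquad b_y(f)\ge U\ \text{ for all regular sites $f$ preceding $e$.}\tag{1}$$

A vector $y\in S_U$ *respects* the trace if $b_y\ge U$ at all regular sites and $\lambda_y\le\lambda_x$ at all irregular sites. The trace is *closed* if its length is at most $1200m$ and, for all $U\le T$, every $y\in S_U$ that respects it satisfies

$$y_d<x_d+\Delta^2\quad\text{for all demands $d$ within distance 28 of the walk.}\tag{2}$$

**Property 6.** *Every trace with $m$ sites and length at most $600m$ can be prolonged to a closed trace.*

*Proof.* Continue the walk by retracing it backwards, and treat each point $v$ as follows. Suppose that some $y$ respecting the current trace violates (2) within distance 28 of $v$. Property 5 gives an edge within distance 33 of $v$. This edge is not yet a site, because $y$ respects the trace. Walk to it by a shortest path and make it a site, with certificate $y$ if it is regular. Return along the same path, treating each point on the way in the same manner. Repeat until no violation near $v$ remains.

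The procedure ends because the sites are distinct. Adding sites only shrinks the set of respecting vectors, so (2) holds at the end. The original length has been doubled, and each new site has added at most 66 steps. □

**Property 7.** *Let $x\in S_T$ and $\tilde x\in S_{\tilde T}$, where $T\le\tilde T$, have closed traces with the same walk. Let $Z$ be the set of demands within distance 26 of the walk. If $x\equiv\tilde x\pmod{\Delta^3}$ on $Z$, then $x=\tilde x\wedge T$ on $Z$.*

*Proof.* Otherwise choose $d\in Z$ with $x_d\ne\tilde x_d$ and with $s=\min(x_d,\tilde x_d)$ least. Then $s<T$. The rest of the argument is symmetric, so let $x_d=s$ and $\tilde x_d\ge s+\Delta^3$.

The vector $x\wedge s\in S_s$ equals $\tilde x\wedge s$ on $Z$, so it respects the trace of $\tilde x$. Let $f$ be a bottleneck of $d$ under $x$. By (2), every $a\in f$ satisfies $x_a\le\min(x_a,s)+1\le\tilde x_a+\Delta^2$. Hence $\tilde x(f)\ge c_f+\Delta^3-(\Delta-1)\Delta^2>c_f$, a contradiction. □

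## 3 Computational complexity

In this section it is shown that the noise cannot be independent of the degree. We use the fact that, for some $\gamma>0$, it is $\mathcal{NP}$-hard to approximate the maximum independent set within a factor $1-\gamma$ in graphs of maximum degree three [12].

**Proposition 1.** *There is an absolute constant $\beta$ such that the following holds for all fixed $N\ge1$ and $\Delta\ge\beta N$. Suppose that a randomized polynomial-time algorithm finds an OIS of the $N$-perturbed instance with probability at least $2/3$, for all networks of degree at most $\Delta$ and all nominal capacities. Then $\mathcal{NP}=\mathcal{RP}$.*

*Proof.* Let a graph of maximum degree three have independence number $\nu$. It has at most $4\nu$ vertices and at most $6\nu$ adjacent pairs. Create one demand per vertex, and let each adjacent pair share $k=\lceil N\ln(36/\gamma)\rceil$ network edges. Join the edges of each demand into a path by $O(k)$ private edges, as in the reduction of [2]. The degree is $O(N)$. Let all nominal capacities be 1.

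Call an adjacent pair *lost* if none of its $k$ edges keeps capacity 1. This has probability at most $\gamma/36$. By Markov's inequality, at most $\gamma\nu$ pairs are lost with probability at least $5/6$.

An OIS has as few zero entries as possible, so its support has at least $\nu$ vertices. Every adjacent pair in the support is lost. Deleting one vertex from each such pair gives an independent set, which has size at least $(1-\gamma)\nu$ with probability at least $1/2$. □

## 4 The probability of a long trace

Let $\mu=\mu(c)$ be the largest number of sites in a closed trace, over all $T$ and all $x\in S_T$.

**Proposition 2.** *There is an absolute constant $\kappa_0$ such that, if $N\ge\Delta^{\kappa_0}$ and $H=\lfloor N^{1/22}\rfloor$, then*

$$\Pr[\mu\ge m]\le nN^{1-m/50}\qquad\text{for all }m\ge1.$$

*Proof.* For large $\kappa_0$ we have $H\ge100\Delta^3$, $K\le H^2$ and $N\ge K^{11}$. We give each closed trace a short code, and show by an injection that few capacity vectors admit a given code.

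**Step 1: the code.** Consider a closed trace with $m$ sites, of which $k$ are irregular. Every irregular site $e$, with at most one exception, has a *partner* $\varphi(e)\ne e$: a tight edge whose level is within $K$ of $\lambda(e)$. For the sites of level at least $T-K$ we take the first such site, which is itself the exception. For the others we take an edge within distance 4.

The graph of the pairs $\{e,\varphi(e)\}$ is 3-colourable, since none of its subgraphs has more edges than vertices. So there is a set $F$ of at least $(k-1)/3$ irregular sites, each having a partner outside $F$.

The *code* consists of:

- the walk, the positions and kinds of the sites, the set $F$, and $\varphi$ on $F$;
- for each regular site $e$, the residue of $x(g(e))$ modulo $\Delta^3$, and the sign of $h_y^{g(e)}-h_x^{g(e)}$ at $b_y(e)$, where $y$ is its certificate;
- for each irregular site $e$, the residue of $\lambda(e)$ modulo $K^2$.

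The walk has length at most $1200m$. For given $m$ and $k$ there are therefore at most $n\Delta^{O(m)}K^{2k}$ codes, with an absolute constant in the exponent.

Fix a code. For each capacity vector $c$ that admits it, fix $T$, $x$ and the certificates. A *shift* $\sigma$ chooses a multiple of $\Delta^3$ in $[0,H)$ for each regular site. We regard it as a vector on the demands, equal to the chosen number on the block of each regular site and zero elsewhere. Consider the map

$$(c,\sigma)\longmapsto\Big(\big(c_f+\sigma(f)\big)_{f\notin F},\ \big((c_f+\sigma(f))\bmod K^2\big)_{f\in F}\Big).\tag{3}$$

Steps 2 to 4 show that this map is injective.

Suppose that $(c,\sigma)$ and $(\tilde c,\tilde\sigma)$ have the same image, and write a tilde on all objects of the second instance. Let $\tau=\sigma-\tilde\sigma$ and $T_0=\min(T,\tilde T)$. Then $|\tau_d|<H$, and

$$\tilde c_f=c_f+\tau(f)\tag{4}$$

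holds exactly for $f\notin F$, and modulo $K^2$ for $f\in F$. Every statement below also holds with the instances interchanged and $\tau$ replaced by $-\tau$.

Call a regular site *aligned* if $g(e)=\tilde g(e)$ and $\tilde x$ is a permutation of $x+\tau$ on this block. Call an irregular site *aligned* if $\lambda(e)=\tilde\lambda(e)$ and (4) holds exactly. The *time* of a regular site is the least entry of $x$ or $\tilde x$ on $g(e)\cup\tilde g(e)$. The time of an irregular site is $\min(\lambda(e),\tilde\lambda(e))$. Let $R$ be the set of demands that lie in the block of no site in either instance.

Suppose that some site is not aligned. Let $t\le T_0$ be the least time of such a site, and let $s=t-H$.

**Step 2: the two solutions are close below $s$.** We show that, within distance 28 of the walk,

$$\min(\tilde x_d-\tau_d,s)<x_d+\Delta^2,\qquad \min(x_d+\tau_d,s)<\tilde x_d+\Delta^2.\tag{5}$$

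This is trivial if $s\le0$, so let $s>0$. Put $w=\tilde x-\tau$ and $\tilde w=x+\tau$. These vectors are non-negative, as the following description shows.

- On the block of an aligned site, $w$ is a permutation of $x$, and $\tilde w$ is a permutation of $\tilde x$.
- On $g(e)\cup\tilde g(e)$, for any other regular site $e$, all four vectors are at least $s$.
- On $R$ we have $w=\tilde x$ and $\tilde w=x$.

We prove by induction on $r=0,\dots,s$ that $w\wedge r$ belongs to $S_r$ and respects the trace of $x$, together with the symmetric statement for $\tilde w$. The case $r=0$ is trivial. Assume the statement for some $r<s$.

The vector $w$ does not overload any edge satisfying (4). Any other edge $f$ is an irregular site that is not aligned, so $\lambda(f)\ge t$. By (2) and the induction hypothesis, $w\wedge(r+1)\le x+\Delta^2$ on $f$. On a demand of $f$ where $x$ is largest, $w\wedge(r+1)$ is at least $H$ below $x$. Since $H\ge\Delta^3$, the vector $w\wedge(r+1)$ is feasible for $c$.

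Likewise, $\tilde w\wedge(r+1)$ is feasible for $\tilde c$. The first vector cannot beat $x$ below $r+1$, and the second cannot beat $\tilde x$. By the description above, $x$ and $\tilde x$ must therefore match below $r+1$ on $R$. Hence $w\wedge(r+1)\in S_{r+1}$.

The same description shows that this vector respects the regular sites. It trivially respects an irregular site $f$ with $\lambda(f)\ge s$. If $\lambda(f)<s$, then $f$ is aligned, and its demands lie in $R$ or in blocks of aligned sites. On the former, $w=\tilde x\le\tilde\lambda(f)=\lambda(f)$. On the latter, $w<\lambda(f)$ by Property 2. This completes the induction, and (5) follows from (2).

**Step 3: all sites are aligned.** Let $L\ge H$. By (5), for demands within distance 28 of the walk,

$$x_d\le t+L\quad\Longrightarrow\quad\tilde x_d\ge x_d-3L.\tag{6}$$

Let $f$ be an edge within distance 4 of the walk that satisfies (4) and has slack $\rho$ under $x$. Then $\tilde x(f)\le x(f)+\rho+\Delta H$. Applying (6) to all but one of its demands gives

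$$\lambda(f)\le t+L\quad\Longrightarrow\quad\tilde\lambda(f)\le t+\rho+4\Delta L.\tag{7}$$

First suppose that an irregular site $e$ is not aligned and has time at most $t+K$, say $\lambda(e)\le t+K$. Let $f=\varphi(e)$ if $e\in F$, and $f=e$ otherwise. Applying (7) to $f$ with $L=2K$ gives

$$\tilde\lambda(e)\le\tilde\lambda(f)+K\le t+9\Delta K.$$

Both levels of $e$ are at least $t$, and they are congruent modulo $K^2$, so they are equal. By (6) and its symmetric form, $|x_d-\tilde x_d|\le3K$ on $e$. Since $e$ is tight in both instances,

$$|\tilde c_e-c_e-\tau(e)|\le K+3\Delta K+\Delta H<K^2.$$

So (4) holds exactly and $e$ is aligned, a contradiction. In particular, (4) holds for every edge whose level in either instance is at most $t+K$.

The time $t$ is therefore attained by a regular site $e$ that is not aligned. Say $x_d=t$, where $d\in g(e)\cup\tilde g(e)$. Applying (7) with $L=H$ to a bottleneck of $d$ gives $\tilde x_d\le t+4\Delta H$. So one of $\lambda(e)$ and $\tilde\lambda(e)$ is at most $t+5\Delta H$. Applying (7) to the saturated edge $e$ shows that both are at most $t+20\Delta^2H=t+K/5$.

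By Property 2, $x<t-4K/5$ on $e\setminus g(e)$, and $\tilde x<t-4K/5$ on $e\setminus\tilde g(e)$. Both vectors are at least $t$ on both blocks, so the blocks are the same set $g$.

On $e\setminus g$ the truncations in (5) have no effect, and $|\tilde x_d-x_d-\tau_d|<\Delta^2$. Since $e$ is saturated in both instances and satisfies (4),

$$|\tilde x(g)-x(g)-\tau(g)|<\Delta^3.$$

By the code and the choice of shifts, this number is a multiple of $\Delta^3$, so it is zero. Thus $\tilde x$ and $x+\tau$ have the same sum on $g$. The entries of each differ there by at most one, so they are permutations of each other. Hence $e$ is aligned, again a contradiction.

**Step 4: the shifts are equal.** All sites are aligned, so (4) holds everywhere. Thus $\tilde x-\tau$ is feasible for $c$, and $x+\tau$ is feasible for $\tilde c$. As in Step 2, $x$ and $\tilde x$ match below $T_0$ on $R$.

Suppose that $\tau\ne0$. Let $e$ be the last regular site on whose block $\tau$ has a non-zero value $\theta$. The sign recorded at $e$ is the same in both instances. Interchanging them if necessary, we may assume that $\theta$ has this sign.

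Let $(U,y)$ be the certificate of $e$ in the first instance. Put $b=b_y(e)$ and $\eta=h_y^{g(e)}-h_x^{g(e)}$. Then $\eta(b)$ has the sign of $\theta$. Moreover $b<T_0$, since $b\le\lambda(e)<T-K$ and $\lambda(e)<\tilde\lambda(e)+H<\tilde T$.

The vector $y+\tau$ satisfies the capacity constraints of $\tilde c$. For every integer $j\le b$ we claim that

$$h_{y+\tau}(j)-h_{\tilde x}(j)=\eta(j-\theta)-\eta(j).\tag{8}$$

The block $g(e)$ contributes $\eta(j-\theta)$. The block of an earlier site contributes zero: by (1), $y$ matches $x$ below $U\ge b+H$ on it, and it is shifted by less than $H$. On the remaining demands $\tau=0$, and $x$ matches $\tilde x$ below $T_0$. Since $y$ matches $x$ below $U$ on the whole set of demands, the remaining demands contribute $-\eta(j)$. This proves (8).

If $\theta<0$, the first non-zero value of (8) is $\eta(b)<0$, at $j=b+\theta$. If $\theta>0$, it is $-\eta(b)<0$, at $j=b$. In both cases the first difference is negative. It therefore occurs at a non-negative level, and $y+\tau$ has no negative entry. So $y+\tau$ is feasible for $\tilde c$ and beats $\tilde x$ below $\tilde T$, a contradiction.

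Hence $\tau=0$ and $c=\tilde c$, and the map (3) is injective.

**Step 5: counting.** There are at least $(H/\Delta^3)^{m-k}$ shifts. They affect only edges within distance 2 of a regular site, of which there are at most $\Delta^2m$. The map (3) therefore has at most

$$N^E(1+\Delta H/N)^{\Delta^2m}(K^2/N)^{|F|}\le N^E\,3^mK^{3-3k}$$

values. By injectivity, the probability that $c$ admits the fixed code is at most $3^m(\Delta^3/H)^{m-k}K^{3-3k}$.

Sum over the codes and over $k$, using $K\ge H$. A closed trace with exactly $m$ sites then exists with probability at most $nK^3(\Delta^{O(1)}/H)^m$. For large $\kappa_0$ this is at most $2^{-m}nN^{1-m/50}$. Summing over all numbers of sites from $m$ upwards completes the proof. □

## 5 An algorithm

The algorithm raises the level $T$ as waterfilling does, but it keeps the whole set $S_T$. Let

$$Y=\{z\in\{0,\dots,T+1\}^D:\ z\wedge T\in S_T\}.$$

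Then $S_{T+1}$ consists of those feasible members of $Y$ that have the most entries equal to $T+1$.

### 5.1 Raising the level

For an assignment $\pi$ of values to some demands, let $Y(\pi)$ be the set of members of $Y$ that agree with it. Only assignments with $Y(\pi)\ne\emptyset$ will occur. An edge is *critical* for $\pi$ if some member of $Y(\pi)$ overloads it. When no assignment is mentioned, the empty one is meant.

A set $C$ of demands *splits* $Y(\pi)$ if, for every edge $e$:

- **(S1)** the set of restrictions to $e$ of members of $Y(\pi)$ is closed under hybrids along $C$;
- **(S2)** if $e$ is critical for $\pi$, its unassigned demands are all in $C$ or all outside $C$.

By Property 1(c), condition (S1) holds at all edges exactly when $Y(\pi)$ itself is closed under hybrids along $C$. In that case $Y(\pi)$ is the product of its restrictions to $C$ and to the complement of $C$.

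The splitting sets are closed under complement and intersection. The minimal non-empty ones thus partition the demands, and are called the *parts* of $Y(\pi)$. Each assigned demand is a part by itself.

The parts can be found locally. At each edge, the sets $C\cap e$ allowed by (S1) and (S2) are the unions of the cells of a partition of $e$. Merging overlapping cells gives the parts.

**Algorithm 1**

```
T := 0,  S := {0}
while the members of S have an entry equal to T do
    advance T, and the entries equal to T, until some edge is critical
    S := product over the parts C of Y of EXPAND(∅, C, first demand of C)
    keep the members of S with the most entries equal to T+1
    T := T+1
end while
return S

EXPAND(π, C, u):
    B := the demands of C within distance 26 of u
    for each restriction α to B of a member of Y(π) do
        π' := π ∪ α
        if π' assigns all demands of an edge and overloads it, discard α
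        otherwise, for each unassigned part C' ⊆ C of Y(π'),
            call EXPAND(π', C', u'), with u' a demand of C' nearest to u
    return the union, over the α not discarded, of
        {α} × (product of the results of the calls made for α)
```

Ties in the choice of $u'$ are broken by index.

The call EXPAND$(\pi,C,u)$ returns the restrictions to $C$ of the members of $Y(\pi)$ that overload no edge meeting $C$. This follows by induction on $|C|$. The set $C$ still splits $Y(\pi')$, which is the product of its restrictions to its parts. An edge that is critical for $\pi'$ is either completely assigned, and is then tested directly, or has all its unassigned demands in one part.

If no edge is critical, all of $Y$ is feasible, and $S_{T+1}$ is obtained by replacing the entries $T$ by $T+1$. So Algorithm 1 maintains $S=S_T$ and returns exactly the OISs.

### 5.2 Nested calls produce a trace

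**Proposition 3.** *Let $(\pi_i,C_i,u_i)$, $i=1,\dots,k$, be a chain of nested calls with $\pi_1=\emptyset$. Let $z\in Y(\pi_k)$ and $x=z\wedge T$. Then $(T,x)$ has a trace that starts at $u_1$, passes through all the $u_i$, and has length at most 600 times its number of sites.*

*Proof.* Let $X_i$ be the set of members of $S_T$ that equal $x$ outside $C_i$. For each $i<k$ we construct a trace from $u_i$ to $u_{i+1}$ that obeys the length bound and has two further features:

- its sites are within distance 13 of $C_i$, and at distance more than 13 from $C_{i+1}$;
- each of its certificates $(U,y)$ has $y=x\wedge U$ outside $C_i$.

The sets $C_i$ are nested. So the sites of different pieces are distinct, and a later certificate equals $x\wedge U$ on the blocks of all earlier pieces. The concatenation of the pieces is then the required trace.

*Case 1: the distance from $u_i$ to $u_{i+1}$ is at most 200.* We claim that within distance 13 of $u_i$ there is an irregular edge, or a regular edge with $b_y\le T-H$ for some $y\in X_i$. Such an edge can be the only site of a piece of length at most 226. It is far enough from $C_{i+1}$, because $C_{i+1}$ is at distance more than 26 from $u_i$.

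Suppose that there is no such edge. Then Property 3, with $t=T$, applies to every $y\in X_i$ and every tight edge within distance 5 of $u_i$. Let $g$ be the atom of $u_i$, let $f$ be an edge meeting $g$, and let $z'\in Y$ satisfy $z'\wedge T\in X_i$. It follows that $z'\le x+1$ on $f$. If $f$ is tight, it also follows that every atom puts the same load on $f$ under $z'$ as under $x$.

Hence neither these vectors $z'$ nor their hybrids along $g$ overload $f$. By Property 1(c), the hybrids belong to $Y$. Since $C_i$ splits $Y(\pi_i)$, conditions (S1) and (S2) for a subset of $C_i$ need only be checked on members that equal $z$ outside $C_i$. So $g\cap C_i$ splits $Y(\pi_i)$. As $C_i$ is a part, $C_i\subseteq g$. Then $\pi_{i+1}$ assigns all of $C_i$, contradicting the existence of $C_{i+1}$.

*Case 2: the distance exceeds 200.* By the choice of $u_{i+1}$, this is also the distance from $u_i$ to $C_{i+1}$. The set $C_{i+1}$ splits $Y(\pi_{i+1})$ but not $Y(\pi_i)$, and no edge meeting it contains a newly assigned demand. So there are an edge $e$ meeting $C_{i+1}$ and a vector $z'\in Y(\pi_i)$ whose restriction to $e$ does not occur in $Y(\pi_{i+1})$. Both sets are products along $C_i$, with the same factor outside $C_i$, so we may take $z'=z$ outside $C_i$.

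Let $y=z'\wedge T\in X_i$, and take the smallest marking for $y$ that contains $e$. Let $A$ be the component of $e$ among all marks.

The set $A$ comes within distance 37 of $u_i$. Otherwise Property 4, with $s=T$, gives a vector $y^A\in X_i$ that equals $y$ on $e$ and equals $x$ within distance 26 of $u_i$. Take $z'$ on $e$, $z$ on the other demands assigned by $\pi_{i+1}$, and $y^A$ elsewhere. This is a member of $Y(\pi_{i+1})$ with the forbidden restriction.

Give a mark of date $b$ the weight $(E+1)^{b+1}$. Choose a path $v_1,v_2,\dots$ of adjacent marks, from a mark within distance 37 of $u_i$ to $e$, with least total weight. Non-consecutive marks on this path are more than 20 apart. Let $v_{q+1}$ be its first mark within distance 21 of $C_{i+1}$. The distance from $u_i$ to $u_{i+1}$ is at most $20q+58$, so $q\ge8$.

For each $j\le q$ we choose a mark $p_j$ within distance 8 of $v_j$. If $v_j$ is irregular, let $p_j=v_j$. Otherwise Property 3(a), with $t=b_y(v_j)+1$, gives an edge $p_j$ that is irregular or satisfies

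$$b_y(p_j)\le b_y(v_j)-H.\tag{9}$$

Each $p_j$ is within distance 9 of $C_i$, and at distance more than 13 from $C_{i+1}$.

Reversing the numbering of $v_1,\dots,v_q$ if necessary, we may assume that the date of $v_{j-1}$ is at least that of $v_j$ for at least $(q-1)/2$ indices $j$. Let $J$ consist of those of these indices that have the more frequent parity. Then $|J|\ge(q-1)/4\ge q/5$, and the edges $p_j$, $j\in J$, are distinct. They will be the sites, in increasing order of $j$.

Let $j\in J$ and let $p_j$ be regular. Put $U=b_y(p_j)+H$. By (9), $U<T$, and the dates of $v_j$ and $v_{j-1}$ are at least $U$. Let $A_j$ be the component of $p_j$ among the marks of date below $U$.

No $p_l$ with $l\le j-2$ belongs to $A_j$. Otherwise the marks strictly between $v_l$ and $v_j$ could be replaced by a path in $A_j$. That path has weight at most $E(E+1)^U$, whereas $v_{j-1}$ alone has weight at least $(E+1)^{U+1}$. By Property 4, the pair $(U,y^{A_j})$ is therefore a certificate for $p_j$. It equals $x\wedge U$ outside $C_i$.

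Finally, walk from $u_i$ through the sites in order, back to $u_i$, and on to $u_{i+1}$. Every site is within distance $24q$ of $u_i$, so the length is at most $24q+36q+24q+28q\le600|J|$. □

### 5.3 The running time

*Proof of Theorem 1.* Correctness was shown in Section 5.1.

Consider a walk of length at most $1200\mu$ from a given point, together with a residue modulo $\Delta^3$ and one extra bit for each demand within distance 26 of the walk. The number of such objects is at most

$$\Lambda=2^{\Delta^{\kappa_1}(\mu+1)},$$

for a sufficiently large absolute constant $\kappa_1$. Let $z\in Y$, and let the walk carry a closed trace for $z\wedge T$. By Property 7, the residues of $z\wedge T$ and the bits $z-z\wedge T$ determine $z$ within distance 26 of the walk. This has three consequences.

1. *The members of $Y$ have at most $\Lambda$ restrictions to the demands within distance 26 of any point.* Apply Property 6 to the trace consisting of that point, with no sites.

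2. *An edge $e$ is critical at no more than $\Lambda$ levels.* At such a level $T$, some $x\in S_T$ has $\lambda_x(e)=T$ and slack below $\Delta$ on $e$. Take a closed trace for $x$ starting at $e$. If two levels $T<\tilde T$ gave the same walk and residues, Property 7 would yield $\tilde x(e)\ge x(e)+\Delta^3>c_e$.

3. *An outermost call of EXPAND generates at most $\Lambda^3$ calls.* By Proposition 3 and Property 6, every chain of calls gives a closed trace that starts at $u_1$ and passes through $u_2,\dots,u_k$. The last call is determined by $k$, by $u_k$ and by the values of $z$ near the walk.

In particular, a part of $Y$ has $\Lambda^{O(1)}$ demands, and the expression returned for it has size $\Lambda^{O(1)}$.

We store $S_T$ as a product of expressions over disjoint *classes* of demands, initially singletons. Entries equal to $T$ are represented by a symbol, so advancing $T$ changes no expression. A priority queue holds the next level at which each edge becomes critical. This level is the minimum of $\lfloor(c_e-r)/j\rfloor$ over the restrictions to $e$ that have $j\ge1$ symbolic entries and remaining sum $r$. The algorithm ends when no such restriction remains.

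At a critical level, the union of the classes that meet critical edges splits $Y$. We compute the parts inside this union, expand them, and make them the new classes. All other classes keep their expressions, since all their entries equal to $T$ can be raised. The members with the most entries $T+1$ are selected by one pass through each new expression. The queue is updated only for edges that meet the new classes.

Whether $Y(\pi)$ is empty can be decided by one pass through the expressions of the classes containing assigned demands. The restrictions to an edge, or to a set $B$, can therefore be listed one demand at a time, by trying the values in that demand's expression and the value $T+1$. By the first consequence above, each list takes $\Lambda^{O(1)}$ operations. Conditions (S1) and (S2) are then tested on the at most $2^\Delta$ subsets of each relevant edge.

A critical level thus costs $\Lambda^{O(1)}\log n$ operations per critical edge. By the second consequence, the whole computation takes at most

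$$\Lambda^{O(1)}n\log n\le2^{\Delta^{\kappa_2}(\mu+1)}n\log n$$

operations, for an absolute constant $\kappa_2$. All flow values have $O(\log(n\max_ec_e))$ bits.

By Proposition 2, with probability at least $1-\delta$,

$$\mu+1\le51+50\,\frac{\log(n/\delta)}{\log N}.$$

This gives the first bound of the theorem for a sufficiently large $\kappa$. If $N\ge2^{\Delta^\kappa/\varepsilon}$, that bound is at most $2^{\Delta^\kappa}\delta^{-\varepsilon}n^{1+\varepsilon}\log n$. Integrating over $0<\delta<1$ gives the bound on the expectation. □

## 6 Conclusions

This paper determines, up to a polynomial, how much uniform capacity noise is needed to make modular max-min fairness tractable in networks of bounded degree. A range polynomial in the degree $\Delta$ suffices, whatever the size of the network and of the capacities. A range below a fixed fraction of $\Delta$ does not suffice unless $\mathcal{NP}=\mathcal{RP}$. With a larger range, still independent of the network size, the set of all optimal solutions is computed in almost linear expected time.

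The constants in the proof are large, and no claim about practical running times is made. It remains open whether a range linear in $\Delta$ suffices. It is also open whether, for a range polynomial in $\Delta$, the exponent of $n$ can be made independent of $\Delta$.

## References

1. Bertsekas, D., Gallager, R.: Data Networks. Prentice Hall (1987)
2. Nilsson, P., Pióro, M.: Max-min fair distribution of modular network flows on fixed paths. In: IFIP Networking (2006)
3. Sarkar, S., Tassiulas, L.: Fair allocation of discrete bandwidth layers in multicast networks. Technical Report 99-43, Institute for Systems Research, University of Maryland (1999)
4. Frank, A., Murota, K.: Fair integral network flows. arXiv:1907.02673
5. Spielman, D., Teng, S.-H.: Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. Journal of the ACM **51** (2004)
6. Beier, R., Vöcking, B.: Typical properties of winners and losers in discrete optimization. SIAM Journal on Computing **35** (2006)
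7. Röglin, H., Vöcking, B.: Smoothed analysis of integer programming. Mathematical Programming **110** (2007)
8. Mulmuley, K., Vazirani, U., Vazirani, V.: Matching is as easy as matrix inversion. Combinatorica **7** (1987)
9. Paat, J., Schlöter, M., Weismantel, R.: The integrality number of an integer program. arXiv:1904.06874
10. Ta-Shma, N.: A simple proof of the isolation lemma. ECCC Report TR15-080 (2015)
11. Darwiche, A.: Recursive conditioning. Artificial Intelligence **126** (2001)
12. Alimonti, P., Kann, V.: Some APX-completeness results for cubic graphs. Theoretical Computer Science **237** (2000)
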